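# On Slow Convergence Of Coupled AIMD Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two AIMD networks can be coupled through their drop probabilities and synchronised every $N$ capacity events. The ergodic theorem stated for this model assumes Lipschitz probabilities and a positive probability that all agents back off. We show that, for every $N\ge2$, the constants in these assumptions give no bound on the convergence time. For three agents, two resources and one fixed smooth drop policy, there are open sets of parameters within $O(\varepsilon)$ of the TCP values on which the system is uniquely ergodic, yet time averages depend on the initial condition for $\varepsilon^{-\nu}$ rounds, with $\nu>0$. The policy can be the usual gradient rule for strongly convex costs arbitrarily close to uncoupled quadratics. The memory is carried by the order of the capacity events. When this order is stable under perturbations of size $\Delta$, we prove unique ergodicity with a convergence time polynomial in $1/\Delta$, and we show that a polynomial loss is necessary. Finally, if a different policy is allowed at synchronisation instants, ergodicity can fail altogether.

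## 1 Introduction

Ergodicity makes a randomised allocation scheme predictable: the average share of an agent does not depend on how the system was started. To use this property in a simulation or a contract, one must also know how long to wait. This note asks whether that time can be bounded for coupled additive increase multiplicative decrease (AIMD) networks.

Stochastic AIMD on one resource is an iterated function system with place-dependent probabilities [3, 10], to which the theorem of Barnsley, Demko, Elton and Geronimo [2] applies. Alam et al. [1] considered several resources coupled through finite averages. Ferraro et al. [4] found an error in that analysis and introduced a synchronised algorithm for two resources. Their Theorem 6 asserts unique ergodicity whenever the drop probabilities are Lipschitz and a full drop always has positive probability. Contraction arguments of this kind normally also give a rate in terms of the constants in the hypotheses [8].

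For the synchronised algorithm no such rate exists. Our main result, Theorem 2, fixes three agents, two resources, any window $N\ge2$ and a specially designed smooth policy in which each agent uses only its own averages. The convergence time is then unbounded in every neighbourhood of the TCP parameters (equal increase rates, decrease factor $1/2$). Making the coupling weak does not prevent this.

Theorem 1 gives a complementary upper bound under a stability condition on the order of events. For fixed $N$, the exponents in the two bounds agree up to a constant factor (Corollary 1). Theorem 3 shows that a small extension of the model is not ergodic at all.

Irregular probabilities are a known difficulty for iterated function systems. Continuity alone does not ensure uniqueness [9]; for discontinuous probabilities see [7] and [5, Section 8.3]. Here the policy is smooth, and the irregularity is created by the protocol. We know of no earlier lower bound on the convergence time of this model. The upper bound uses asymptotic coupling, as developed in [6, 8].

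**Comment** (connection to [4]): The proof of [4, Theorem 6] treats the probability of a whole round as a product of Lipschitz functions of the state. However, the arguments of those functions depend on which resource reaches capacity first, so the product can jump. Theorem 1 closes this gap under an additional hypothesis. We do not decide whether the qualitative assertion of [4] holds without it.

## 2 Preliminary results

### 2.1 Notation and AIMD matrices

Let $\Sigma\subset\mathbb R^n$ be the standard simplex, $e$ the vector of ones and $e_i$ the $i$th basis vector. The norm $\|\cdot\|$ of a tuple of vectors is the largest of their $1$-norms. We write $d_{TV}$ for total variation distance.

Resource $c\in\{a,b\}$ has parameters $\alpha_{ci}>0$ and $0<\beta_{ci}\le\bar\beta<1$. At a capacity event the shares form a vector $x\in\Sigma$. A set $S$ of agents *skips* the decrease, and the others back off. The time to the next event and the shares at that event are
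$$
T_c(x,S)=\frac{\sum_{i\notin S}(1-\beta_{ci})x_i}{\sum_i\alpha_{ci}},\qquad
(A_{c,S}x)_i=\alpha_{ci}T_c(x,S)+\begin{cases}x_i,&i\in S,\\ \beta_{ci}x_i,&i\notin S.\end{cases}
$$
The matrices $A_{c,S}$ are column stochastic, so they do not increase distances. The choice $S=\emptyset$ is a *full drop*. It contracts distances in $\Sigma$ by the factor $\bar\beta$, because $A_{c,\emptyset}-(1-\bar\beta)\alpha_ce^\top/(e^\top\alpha_c)$ is nonnegative with column sums $\bar\beta$.

### 2.2 Two synchronised resources

We recall the model of [4, Sections 3.1–3.2]. Let $x_c(k)$ be the share vector at event $k$ of resource $c$, and put
$$\tilde x_c(k)=\frac1N\sum_{j=0}^{N-1}x_c(k-j).$$
*Round* $l$ consists of the events $lN,\dots,lN+N-1$ of both resources. The two events with index $lN$ are simultaneous and form a *meta event*. Within a round, the events of resource $c$ are separated by the times $T_c$. The resource that finishes first waits for the next meta event. Ties between other events are broken by a fixed priority.

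At its event $k$, resource $a$ *reads* the latest event $k'$ of $b$ and draws $S$ from a law $\rho_a(\,\cdot\mid\tilde x_a(k),\tilde x_b(k'))$. Resource $b$ does likewise. At a meta event $k'=k$, and the two draws are independent. The hypotheses of [4] amount to the following, for some $\delta\in(0,1)$ and $\Lambda>0$ and all $v,v'\in\Sigma^2$:
$$
\rho_c(\emptyset\mid v)\ge\delta,\qquad d_{TV}\big(\rho_c(\cdot\mid v),\rho_c(\cdot\mid v')\big)\le\Lambda\|v-v'\|. \tag{H}
$$

The motivating policy is the *gradient rule* [4, (14)], whose scaling constant we take to be $1$. Agent $i$ has a cost $f_i(s,t)$, where $s$ and $t$ are its own averages on $a$ and $b$. It backs off independently of the others, with probability $\partial_sf_i/s$ on $a$ and $\partial_tf_i/t$ on $b$.

The windows $\xi(l)=(x_c(lN-j))_{c\in\{a,b\},\,0\le j<N}$ form a Markov chain on $\Sigma^{2N}$. The vector of partial averages used in [4] is obtained from $\xi(l)$ by an invertible linear map. The $2N$ sets drawn in a round form its *word* $w$, and $P_\xi$ denotes the law of the word from state $\xi$. The pair $(\xi,w)$ determines the order of the events in the round.

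### 2.3 Ergodicity and convergence time

**Definition 1** (Ergodicity). The system is *ergodic* if it has a unique invariant law $\pi$ and, from every initial state, $\xi(l)$ converges in law to $\pi$ and the time averages of each continuous function converge almost surely to its $\pi$-mean.

**Definition 2** (Convergence time). Let $\bar x(L)=\frac1L\sum_{l<L}(x_a(lN),x_b(lN))$. For $\kappa>0$, let $\tau(\kappa)$ be the least $L_0$ such that
$$\|\mathbb E_\xi\bar x(L)-\mathbb E_{\xi'}\bar x(L)\|\le\kappa\quad\text{for all }L\ge L_0\text{ and all initial states }\xi,\xi'.$$

Let $\xi^*$ be the state whose entries are the fixed points of the two full drop matrices. Let $\mathcal R$ be the set of states reachable from $\xi^*$ with positive probability.

**Definition 3** (Order margin). A number $\Delta\in(0,1]$ is an *order margin* if, whenever $\xi\in\mathcal R$, $P_\xi(w)>0$ and $\|\xi'-\xi\|\le\Delta$, the pairs $(\xi,w)$ and $(\xi',w)$ give the same order of events.

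**Lemma 1.** *Assume (H), and let $\Delta$ be an order margin. If $\xi\in\mathcal R$ and $\|\xi'-\xi\|\le\Delta$, then $d_{TV}(P_\xi,P_{\xi'})\le2N\Lambda\|\xi-\xi'\|$.*

*Proof.* Couple the $2N$ draws maximally, one at a time. Suppose that they have agreed so far. Completing them by full drops gives a word of positive $P_\xi$-probability. Hence the next event, and the event that it reads, are the same in both copies. The averages used there differ by at most $\|\xi-\xi'\|$. The next draws therefore differ with probability at most $\Lambda\|\xi-\xi'\|$. ∎

**Theorem 1.** *Assume (H), and let $\Delta$ be an order margin. Then the system is ergodic, and*
$$\tau(\kappa)\le\big\lceil C\kappa^{-1}\Delta^{-\gamma}\big\rceil,\qquad\gamma=\frac{2\ln(1/\delta)}{\ln(1/\bar\beta)},$$
*where $C$ depends only on $N,\delta,\Lambda,\bar\beta$.*

*Proof.* Call a round *full* if all its draws are full drops. From any state this has probability at least $\hat p=\delta^{2N}$. A common word does not increase the distance between two states, and a common full round contracts it by $\bar\beta$. Put
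$$q=1-\hat p(1-\bar\beta),\qquad r=\min\Big\{\Delta,\frac{1-q}{8N\Lambda}\Big\}.$$
Let $m$ be the least integer with $2\bar\beta^{N(m-1)}\le r$. Then $m$ consecutive full rounds bring any state within $r$ of $\xi^*$, and $\hat p^{-m}\le\delta^{-4N}(2/r)^\gamma$.

We couple two copies $\xi(l),\xi'(l)$ with arbitrary initial states by alternating two stages.

*Waiting.* In each round, a common coin with success probability $\hat p$ forces a full round in both copies. If the coin fails, they use their residual laws. The stage ends after $m$ consecutive successes. Its mean length is $\sum_{j=1}^m\hat p^{-j}\le\hat p^{-m}/(1-\hat p)$.

*Trial.* Start an auxiliary copy at $\xi^*$. In each round, couple the word of each original copy maximally with the auxiliary word. The trial fails at the first disagreement, and waiting then resumes.

Let $F_j$ count the full rounds among the first $j$ auxiliary rounds, so that $\mathbb E\bar\beta^{F_j}\le q^j$. If the trial survives $j$ rounds, both copies are within $r\bar\beta^{F_j}$ of the auxiliary one. By Lemma 1, the trial fails with probability at most $\sum_{j\ge0}4N\Lambda rq^j\le1/2$. The sum of the distances between the two copies during a trial has mean at most $2r/(1-q)$.

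The expected number of trials is at most two, and distances never exceed $2$. Therefore
$$
\mathbb E\sum_{l\ge0}\|\xi(l)-\xi'(l)\|\le\frac{4\hat p^{-m}}{1-\hat p}+\frac{4r}{1-q}\le C\Delta^{-\gamma}. \tag{1}
$$
This proves the bound on $\tau$.

By Lemma 1 and the triangle inequality, $\xi\mapsto P_\xi$ is continuous on the closure $\overline{\mathcal R}$. A word of positive probability at a point of $\overline{\mathcal R}$ thus has positive probability at nearby points of $\mathcal R$, so $\overline{\mathcal R}$ is invariant. The chain is Feller on this compact set and has an invariant law $\pi$.

By (1), $\pi$ attracts every initial law and is unique. Birkhoff's theorem then gives convergence of time averages from $\pi$-almost every state. This extends to every state because (1) implies $\|\xi(l)-\xi'(l)\|\to0$ almost surely. ∎

**Remark 1.** For $N=1$ one may take $\Delta=1$. The bound with $\Delta=1$ also holds for every $N$ if the algorithm is changed so that each resource uses the other's average *at the last meta event*. The order is then irrelevant, and Lemma 1 holds for all pairs of states.

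## 3 A network with long memory

From now on $n=3$ and $N\ge2$. Constants in $O(\cdot)$ depend only on $N$.

The construction stores one bit in the difference $u(x)=x_1-x_2$ between two shares of resource $a$. This difference decides which resource reaches capacity first, even when it is tiny. Resource $b$ emits pulses that serve as a clock. Agent 3 answers a pulse on resource $a$, which hardly disturbs $u$. Agent 1 compares the ages of the two pulses, and restores $u$ to a value of order one if it finds that $a$ was first.

### 3.1 Parameters and pulses

Let $\mathcal B_\varepsilon$ be the open box in which each of the twelve parameters is within $\varepsilon^3$ of
$$
\alpha_{ci}=\tfrac13,\qquad\beta_a=\big(\tfrac12+\varepsilon,\ \tfrac12-\varepsilon,\ \tfrac12\big),\qquad\beta_{bi}=\tfrac12+5\varepsilon^2 .
$$
As $\varepsilon\to0$, these boxes approach the *TCP point* $\alpha_{ci}=1/3$, $\beta_{ci}=1/2$. For all $x,x'\in\Sigma$, substitution gives
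$$
T_a(x,\emptyset)-T_b(x',\emptyset)=\varepsilon\,(5\varepsilon-u(x))+O(\varepsilon^3), \tag{2}
$$
$$
u(A_{a,S}x)=\tfrac12u(x)+\begin{cases}\varepsilon(x_1+x_2)+O(\varepsilon^3),&S=\emptyset\text{ or }\{3\},\\ \tfrac12x_1+O(\varepsilon),&S=\{1\}.\end{cases} \tag{3}
$$
For small $\varepsilon$, a full drop thus takes longer on $a$ than on $b$ if $u\le4\varepsilon$, and less time if $u\ge6\varepsilon$.

In the coordinates $d=18(x-e/3)$, a full drop and a skip by agent $i$ alone act on either resource by
$$
d\mapsto\tfrac12d+O(\varepsilon),\qquad d\mapsto\tfrac12d+\big(1+\tfrac16d_i\big)v_i+O(\varepsilon), \tag{4}
$$
where $v_i=3e_i-e$. These steps last $\frac12+O(\varepsilon)$ and $\frac12(1-x_i)+O(\varepsilon)$, respectively. We rescale the averages as
$$Y_c(k)=18N\big(\tilde x_c(k)-e/3\big),$$
which is the sum of the last $N$ values of $d$.

A *pulse* starts at event $k_0$ if agent 3 alone skips there. It is *amplified* if agent 1 alone skips at event $k_0+N+1$. The *age* of a resource at event $k$ is $k-k_0$, where $k_0<k$ is the latest start of a pulse. The age is $\infty$ before the first pulse.

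Put $\theta=2^{-N}$, $\mu=1-\theta/6$ and
$$
H_j=2-2^{1-j}\quad(1\le j\le N),\qquad H_j=2^{N-j}H_N\quad(j\ge N),\qquad H_\infty=0 .
$$
The *reference profile* at age $j$ is
$$
R_j=\begin{cases}H_jv_3+\mu H_{j-N-1}v_1,&\text{if the pulse was amplified and }j\ge N+2,\\ H_jv_3,&\text{otherwise.}\end{cases}
$$

**Lemma 2.** *There is an integer $J>2N+3$, depending only on $N$, with $J\equiv1\pmod N$ and $H_{J-N-2}\le1/10$, such that the following holds for small $\varepsilon$. Suppose that the initial window of resource $c$ is within $\sqrt\varepsilon$ of $e/3$. Suppose also that its only skips before event $k$ belong to pulses, possibly amplified, whose starts are at least $J-1$ events apart. Then all entries of $x_c(k)$ lie in $[\frac14,\frac12]$, and, with $j$ the age at $k$,*
$$
\|Y_c(k)-R_j\|_\infty\le\frac\theta{16}\max\{H_j,H_J\}\le\frac\theta8 . \tag{5}
$$

*Proof.* The implied constants in this proof do not depend on $J$. Until the first pulse, (4) gives $d=O(\sqrt\varepsilon)$. Any later pulse is preceded by at least $J-N-3$ full drops. So if a pulse starts at $k_0$, then $d=O(2^{-J}+\sqrt\varepsilon)$ at the events $k_0-N+1,\dots,k_0$.

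Starting from $d=0$ and omitting the error terms, (4) gives the value $2^{1-j}v_3$ at age $j$. Amplification adds $\mu2^{N+2-j}v_1$ for $j\ge N+2$. All entries of these vectors lie in $[-13/12,2]$, which corresponds to a compact subinterval of shares in $(\frac14,\frac12)$.

Each of the at most two skips multiplies the error by a bounded factor, each full drop halves it, and each step adds $O(\varepsilon)$. The error in $d$ at age $j$ is therefore $O(2^{-J-j}+\sqrt\varepsilon)$. Summing over the window and using $H_j\ge2^{1-j}$ gives
$$Y_c(k)-R_j=O(2^{-J}H_j+\sqrt\varepsilon).$$
Choose $J$ large, and then $\varepsilon$ small. ∎

### 3.2 The drop policies

Fix smooth *gates* $g_1,\dots,g_5:\mathbb R\to[0,1]$ as in the table, with $g_2$ nondecreasing and $g_3$ nonincreasing.

| Gate | Equal to $1$ for | Equal to $0$ for |
|---|---|---|
| $g_1$ | $\lvert y\rvert\le2.5H_J$ | $\lvert y\rvert\ge3H_J$ |
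| $g_2$ | $y\ge2H_N-\theta$ | $y\le2H_N-2\theta$ |
| $g_3$ | $y\le-0.8H_{2N}$ | $y\ge-0.7H_{2N}$ |
| $g_4$ | $\lvert y\rvert\le1/2$ | $\lvert y\rvert\ge1$ |
| $g_5$ | $\lvert y+H_{N+1}\rvert\le\theta/4$ | $\lvert y+H_{N+1}\rvert\ge\theta/2$ |

Suppose that (5) holds on both resources, with ages $j_a$ and $j_b$, and that pulses on $b$ are not amplified. Then
$$
\begin{gathered}
g_1(Y_{b3})=\mathbf 1_{j_b\ge J},\qquad g_2(Y_{b3})=\mathbf 1_{j_b=N},\qquad g_3(Y_{b1})=\mathbf 1_{j_b\le2N},\\
g_4(Y_{a3})=\begin{cases}1,&j_a\ge J-1,\\0,&j_a\le N+1,\end{cases}\qquad g_5(Y_{a1})=\mathbf 1_{j_a=N+1}.
\end{gathered}\tag{6}
$$
These five identities follow from (5) and, in order, these facts about the profiles.

1. $H_j\ge2H_J$ for $j<J$, and $H_j\le H_J$ for $j\ge J$.
2. $H_j\le H_N-2\theta$ for $j\ne N$.
3. $H_j\ge H_{2N}$ for $j\le2N$, and $H_j\le H_{2N}/2$ for $j>2N$.
4. The third entry of $R_j$ is at least $3/2$ for $j\le N+1$. Its modulus is at most $3H_{J-N-2}\le0.3$ for $j\ge J-1$.
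5. $|H_j-H_{N+1}|\ge\theta$ for $j\ne N+1$. After amplification the first entry of $R_j$ is positive, since $H_j<2^{N+1-j}$ and $H_{j-N-1}\ge2^{N+2-j}$.

**The direct policy.** Fix $\eta\in(0,1)$. Agents act independently, and agent $i$ skips on resource $c$ with probability $\sigma_{ci}$, where
$$
\sigma_{b3}=\eta g_1(Y_{b3}),\qquad\sigma_{a3}=\eta g_4(Y_{a3})g_2(Y_{b3}),\qquad\sigma_{a1}=\eta g_5(Y_{a1})g_3(Y_{b1}). \tag{7}
$$
The other three skip probabilities are zero. Each agent uses only its own averages. Condition (H) holds with $\delta=(1-\eta)^2$ and with $\Lambda$ depending only on $N$.

**The gradient policy.** Write $G_j(s)=g_j(18N(s-\frac13))$. Let $f_i(s,t)=\frac12(s^2+t^2)-\eta h_i(s,t)$ on $[0,1]^2$, where $h_2=0$ and
$$
h_1=-G_3(t)\int_s^1zG_5(z)\,dz,\qquad h_3=\int_0^tzG_1(z)\,dz+G_2(t)\int_0^szG_4(z)\,dz .
$$
The gradient rule for these costs has the skip probabilities (7), except that $\sigma_{b1}$ and $\sigma_{b3}$ acquire the respective extra terms
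$$
-\eta\,\frac{G_3'(t)}t\int_s^1zG_5(z)\,dz,\qquad\eta\,\frac{G_2'(t)}t\int_0^szG_4(z)\,dz. \tag{8}
$$
Both terms are nonnegative. They are smooth because $G_2'$ and $G_3'$ vanish near $0$.

We use this policy only for $\eta$ so small that the costs are strongly convex and all skip probabilities are at most $1/2$. Then (H) holds with $\delta=1/4$ and $\Lambda=O(\eta)$. As $\eta\to0$, the costs tend to $\frac12(s^2+t^2)$ with all derivatives. The terms (8) vanish whenever (6) holds, since $g_2$ and $g_3$ are then at an extreme value.

Call an index $p$ a *peak* if $b$ has age $N$ at its event $p$. Say that $a$ is *early* at its event $k$ if it reads event $k-1$ of $b$.

**Lemma 3.** *Use either policy, let $\varepsilon$ be small, and start with both windows within $\sqrt\varepsilon$ of $e/3$. Almost surely the hypotheses of Lemma 2 hold at all times, and at its event $k$ resource $a$ reads event $k$ or $k-1$ of $b$. A skip has conditional probability $\eta$ in each of the following situations, and no other skips occur.*

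*(a) A pulse starts on $b$ when its age is at least $J$.*

*(b) A pulse starts on $a$ when it reads a peak that it has not yet answered with a pulse.*

*(c) The pulse answering a peak $p$ is amplified when it started at event $p$ and $a$ is early at event $p+N+1$.*

*Proof.* We use induction over the events in order of occurrence. Suppose that the statement holds so far. Then (5) and (6) apply, and the two policies coincide.

Each resource has skipped at most once in the current round, and all shares are at most $1/2$. Hence event $lN+i$ of either resource follows the meta event after a time in
$$
\big[\tfrac i2-\tfrac14-O(\varepsilon),\ \tfrac i2+O(\varepsilon)\big]. \tag{9}
$$
Events with different indices therefore occur in the order of their indices. This proves the assertion about reading. Rule (a) follows from (6) and (7), and peaks are at least $J$ events apart.

Agent 3 can skip on $a$ only when reading a peak $p$, hence only at event $p$ or $p+1$. If this peak has been answered, the age of $a$ is $1$ and $g_4=0$. Otherwise any previous pulse on $a$ started no later than $p-J+1$, so the age is at least $J-1$ and $g_4=1$. This gives (b) and the required spacing of pulses.

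Agent 1 can skip only at event $k_0+N+1$, where $k_0\in\{p,p+1\}$ is the start of the current pulse. Agent 3 does not skip there, since $g_4=0$. The event read has index $k'\in[p+N,p+N+2]$, and the age of $b$ at that event is $N+k'-p$. Thus $g_3=1$ exactly when $k'=p+N$, that is, when $k_0=p$ and $a$ is early. This gives (c). ∎

### 3.3 Slow convergence of the synchronised AIMD

We first examine the runs that start at $\xi^*$. Write $u(k)=u(x_a(k))$.

**Lemma 4.** *For either policy and small $\varepsilon$, a run from $\xi^*$ has no amplification and satisfies $u(k)\le3\varepsilon$ for all $k$. Moreover, $\varepsilon$ is an order margin.*

*Proof.* By (4), the entries of $\xi^*$ are within $O(\varepsilon)$ of $e/3$, so Lemma 3 applies. By (3), the fixed point has $u=2\varepsilon(x_1+x_2)+O(\varepsilon^3)\le3\varepsilon$, and the bound $u\le3\varepsilon$ persists until the first amplification.

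That amplification would require a pulse started at a peak $p$, with $a$ early at event $p+N+1$. This is impossible if $p+N+1$ is a meta event. Otherwise, the preceding events of $a$ in the same round have indices in $[p+2,p+N]$, so they are full drops. By (2) and $T_b(x',S)\le T_b(x',\emptyset)$, each lasts longer than any step of $b$. So $a$ is not early, and no amplification occurs.

Now let $\xi\in\mathcal R$, $P_\xi(w)>0$ and $\|\xi'-\xi\|\le\varepsilon$. Along $w$, the share vectors obtained from $\xi'$ stay within $\varepsilon$ of those obtained from $\xi$. Hence they satisfy $u\le4\varepsilon$, and (9) remains valid. It remains to order pairs of events with the same index, other than the meta event.

- If neither resource has skipped earlier in the round, $b$ comes first by (2).
- If exactly one has skipped, that resource comes first, because a skip saves at least $\frac18-O(\varepsilon)$ in time.
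- They cannot both have skipped. A skip of $a$ has index $p$ or $p+1$ for a peak $p$, while the neighbouring skips of $b$ have indices $p-N$ and at least $p-N+J$. These are at least $N$ events away.

The order is therefore the same from $\xi$ and from $\xi'$. ∎

We can now state the main result.

**Theorem 2.** *Let $N\ge2$, and fix the direct policy or the gradient policy with parameter $\eta$. Put*
$$
K=J+3,\qquad\omega=\eta^{N+2},\qquad\kappa=\frac{\omega\theta}{40K},\qquad\nu=\frac1{2NK}\ln\frac1{1-\omega}.
$$
*For all sufficiently small $\varepsilon$ and all parameters in $\mathcal B_\varepsilon$, the system with three agents and two resources is ergodic, has order margin $\varepsilon$, and satisfies*
$$\tau(\kappa)\ge\varepsilon^{-\nu}.$$
*The policy, the constants in (H), $\kappa$ and $\nu$ do not depend on $\varepsilon$.*

*Proof.* The margin and ergodicity follow from Lemma 4 and Theorem 1.

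Let $\xi^+$ be the state with all entries $e/3+\frac12\sqrt\varepsilon\,(e_1-e_2)$ on $a$ and $e/3$ on $b$. Lemma 3 applies to it, and $u(0)=\sqrt\varepsilon$. All shares are at least $1/4$, so (3) gives
$$
u(k+1)\ge\tfrac12u(k)>0\ \text{ for all }k,\qquad u(k+1)\ge\tfrac1{10}\ \text{ after an amplification at }k. \tag{10}
$$
Divide time into blocks of $K$ rounds. Call a block *charged* if $u\ge6\varepsilon2^{NK}$ at its first event. By (10), $u\ge6\varepsilon$ throughout a charged block. Call a block *successful* if it contains both an amplification and the next meta event after it. At that meta event $u\ge\theta/10$.

*Step 1: given the past, a charged block is successful with probability at least $\omega$.* Let $k_s$ be its first index. Suppose that $b$ starts a pulse at every opportunity until one starts at a multiple of $N$. The first opportunity comes by event $k_s+J-1$, and the later ones come at intervals of exactly $J$. Since $J\equiv1\pmod N$, at most $N$ pulses are needed. This outcome has probability at least $\eta^N$, and the last of these pulses starts at an index $k_b<k_s+NJ$.

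Its peak $p=k_b+N$ is a meta event. So $a$ reads the peak at its own event $p$, and starts a pulse there with probability $\eta$. At the meta event $p+N$ both resources then make a full drop, and $u\ge6\varepsilon$. Since $N\ge2$, event $p+N+1$ is not a meta event, and by (2) resource $a$ is early there. The pulse is therefore amplified with probability $\eta$. The next meta event has index $k_b+3N<k_s+NK$, so it lies in the block.

*Step 2: blocks stay charged for a long time.* Put
$$m=\Big\lfloor\frac1{NK}\log_2\frac1{6\sqrt\varepsilon}\Big\rfloor .$$
If $u\ge\sqrt\varepsilon$ at the start of a block, then by (10) this block and the next $m-1$ are charged. This applies to the first block. It also applies after any successful block, since $2^{-NK}/10\ge\sqrt\varepsilon$ for small $\varepsilon$.

The first uncharged block is thus immediately preceded by $m$ blocks that are charged and unsuccessful. By Step 1 and a union bound, the first $B$ blocks are all charged with probability at least $1-B(1-\omega)^m$.

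*Step 3: comparison of the averages.* Take $B=\lfloor\frac12(1-\omega)^{-m}\rfloor$ and $L=BK$. Each of the first $B$ blocks is successful with probability at least $\omega/2$. As $u$ is always positive,
$$
\mathbb E_{\xi^+}\frac1L\sum_{l<L}u(lN)\ge\frac1K\cdot\frac\omega2\cdot\frac\theta{10}=2\kappa .
$$
From $\xi^*$ the same expectation is at most $3\varepsilon<\kappa$, by Lemma 4. Since $|u(x)-u(x')|\le\|x-x'\|_1$, we conclude that $\tau(\kappa)>L$.

Finally, $(1-\omega)^{-m}\ge c\,\varepsilon^{-\nu/\ln2}$ with $c>0$ independent of $\varepsilon$. Because $\ln2<1$, we have $L\ge\varepsilon^{-\nu}$ for small $\varepsilon$. ∎

**Corollary 1.** *For every $N\ge2$ there are $\Lambda_N,\kappa_N,c_N>0$ with the following property. For each $\delta\in(0,\frac14]$, one of the direct policies satisfies (H) with constants $\delta,\Lambda_N$ and, for small $\varepsilon$ and all parameters in $\mathcal B_\varepsilon$, has order margin $\varepsilon$ and*
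$$
\varepsilon^{-c_N\ln(1/\delta)}\le\tau(\kappa_N)\le C_{N,\delta}\,\varepsilon^{-4\ln(1/\delta)} .
$$
*If $\delta$ is small enough, then on no neighbourhood of the TCP point is $\tau(\kappa_N)$ bounded by a Lebesgue integrable function of the twelve parameters.*

*Proof.* Take $\eta=1-\sqrt\delta\ge\frac12$. Then $\kappa\ge\kappa_N:=2^{-N-2}\theta/(40K)$, and
$$1-\omega\le\min\{(N+2)\sqrt\delta,\ 1-2^{-N-2}\}.$$
Hence $\nu\ge c_N\ln(1/\delta)$ for some $c_N>0$, and Theorem 2 gives the lower bound. Theorem 1 with $\bar\beta=0.6$ gives the upper bound.

The box $\mathcal B_\varepsilon$ has volume $2^{12}\varepsilon^{36}$. Any measurable majorant of $\tau(\kappa_N)$ therefore has integral at least $\varepsilon^{36-\nu}$ over it. For small $\delta$ we have $\nu>36$, and this tends to infinity as $\varepsilon\to0$. ∎

**Comment:** The exponent $\gamma$ in Theorem 1 thus has the correct order in $\delta$. Excluding a null set of parameters does not remove the slow convergence, and for small $\delta$ neither does averaging over them. On the other hand, with the modification of Remark 1, the same networks and policies converge in a time bounded independently of $\varepsilon$.

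The example also exhibits the jump mentioned in the introduction. Take a run from $\xi^*$ in which $a$ starts a pulse at a peak $p$ divisible by $N$, and stop at the meta event $p+N$. Move $x_a(p+N)$ along $e_1-e_2$ until $u=6\varepsilon$. This movement of size $O(\varepsilon)$ leaves (6) valid, but the probability that agent 1 skips at event $p+N+1$ jumps from $0$ to $\eta$.

## 4 A separate policy at meta events

Ferraro et al. describe a meta event as a distinct notification with its own global decrease phase. Their formal model, like Section 2.2, uses the same policy there as at other events. The next example shows that their theorem cannot be extended to allow a different one.

**Theorem 3.** *Let $N\ge2$, and allow resource $b$ to use one policy at meta events and another at its other events. There is a network with three agents, two resources and smooth policies satisfying (H) that is not ergodic. More precisely, there are two nonempty open sets of initial states and constants $x^*$ and $\kappa'>0$ such that, almost surely, $\frac1L\sum_{l<L}x_{a1}(lN)$ tends to $x^*$ from the first set and has lower limit at least $x^*+\kappa'$ from the second.*

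*Proof.* Fix $\eta\in(0,1)$ and a small $\varepsilon$, and set
$$
x^*=\frac1{3+4\varepsilon},\qquad\alpha_{ci}=\tfrac13,\qquad\beta_a=\big(\tfrac12-\varepsilon,\tfrac12,\tfrac12\big),\qquad\beta_{bi}=\tfrac12-\varepsilon x^* .
$$
Put $z=x_{a1}-x^*$. A full drop on $a$ multiplies $z$ by $\frac12-\frac23\varepsilon$, and its duration minus that of a full drop on $b$ is exactly $\varepsilon z$. A skip by agent 1 alone sends $x_{a1}$ to $\frac56x_{a1}+\frac16$. If $z>0$ before such a skip, then $z\ge1/10$ after it.

On $b$, agent 3 skips with probability $\eta g_1(Y_{b3})$ at meta events. On $a$, agent 1 skips with probability $\eta g_6(Y_{b1})$ at every event. There are no other skips. Here $g_6:\mathbb R\to[0,1]$ is smooth, equals $1$ for $|y+H_{2N-1}|\le H_{2N-1}/10$, and vanishes for $|y+H_{2N-1}|\ge H_{2N-1}/5$.

Start with the window of $b$ within $\sqrt\varepsilon$ of $e/3$, and with $z\ne0$. Lemma 2 applies to $b$, since its proof uses only (4). For $j\ne2N-1$, either $H_j\ge\frac43H_{2N-1}$ or $H_j\le\frac12H_{2N-1}$. Hence (5) gives $g_6(Y_{b1})=\mathbf 1_{j_b=2N-1}$.

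Pulses start only at meta events, so age $2N-1$ occurs at the last event of the round following the one in which a pulse starts. In that round $b$ makes only full drops, and so does $a$ until it reads this event. All these steps last $\frac12+O(\varepsilon)$, so $a$ can read it only at its own last event of the round. Full drops preserve the sign of $z$, so $a$ does read it exactly when $z>0$.

If $z<0$ initially, then $a$ never skips and $z\to0$.

If $z>0$ initially, then $z$ stays positive. Each pulse on $b$ leads with probability $\eta$ to a skip on $a$, and then $z\ge1/10$ at the next meta event. Given the past, each block of $K$ rounds contains such a meta event with probability at least $\eta^2$. The strong law for bounded martingale differences gives the claim with $\kappa'=\eta^2/(10K)$. ∎

## 5 Conclusions and Future Work

For two synchronised AIMD resources and any $N\ge2$, bounds on the decrease factors, the Lipschitz constant and the full drop probability do not bound the convergence time. This remains true for three agents with smooth, strongly convex and almost uncoupled costs. An order margin restores a bound, at a polynomial cost that cannot be avoided. Reading the other resource's average only at meta events restores a uniform one.

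Two questions remain. The first is whether (H) alone implies ergodicity for two resources when the same policy is used at all events. The second arises because our policies make agents back off with probability one on open sets: does a uniform rate hold when every back-off probability is bounded away from both zero and one?
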